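# The Exact Rank of Distance-Based Preference Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when preferences generated by distances can be reproduced by matrix factorization. Items and users are points of $\mathbb R^d$, $d\ge2$, and user $u$ gives item $i$ the rating $g_u(\|x_i-y_u\|)$, where $g_u$ is increasing. Katz-Samuels and Scott observed that for the Euclidean norm, inner products in one more dimension produce the same rankings. We determine the least sufficient dimension for every norm. If the unit ball is a polytope, it is the number of facets. If some power of the norm is a polynomial, it is one less than the smallest dimension of the space of derivatives of such a power. For every other norm, no finite dimension suffices. In particular, one extra dimension is enough only for ellipsoids, and the Manhattan norm needs exactly $2^d$ dimensions. Below the required rank, every factorization misorders a constant fraction of well-separated pairs, whereas the nearest neighbor algorithm of Katz-Samuels and Scott is consistent for every norm.

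## 1 Introduction

Preference completion asks for each user's ranking of all items, given some of the ratings. Most methods with guarantees rank by the entries of a low-rank matrix (Park et al., 2015; Gunasekar et al., 2016). Katz-Samuels and Scott (2018) instead assume ratings $g_u(f(x_i,y_u))$, with $f$ Lipschitz and $g_u$ monotone, and prove that a nearest neighbor algorithm, Multi-Rank, is consistent. Their main example is $f(x,y)=\|x-y\|_2$, which they point out is equivalent to matrix factorization after adding a dimension. This raises the question of how far the equivalence extends. The ordinary rank of the distance matrix does not answer it. A factorization only has to get the order right, so it may apply a different, arbitrarily irregular transformation for each user.

In this paper, we answer the question for all norms. (i) We prove that the required rank is finite exactly for polyhedral and polynomial norms, and we compute it in both cases. (ii) We deduce a necessary and sufficient condition for the guarantee of Multi-Rank to be attainable at a given rank. (iii) For $\ell_q$ norms, we show that the obstruction already appears when the slack in the loss is polynomially small in the rank.

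## 2 Related Work

The passage between Euclidean distances and inner products is well known in similarity search (Bachrach et al., 2014). Katz-Samuels and Scott prove one direction as their Proposition 4 and note that the other is similar. The upper bounds in Section 4 are also standard. Our contribution is the matching lower bound for every norm.

In social choice, Bogomolnaia and Laslier (2007) study the Euclidean dimension needed for arbitrary preference profiles of a given size, and Chen et al. (2022) study the Manhattan analogue. Escoffier et al. (2022) compare the $\ell_1$, $\ell_2$ and $\ell_\infty$ models. They show that at most $2^d$ items can be ranked last under $\ell_1$, and at most $2d$ under $\ell_\infty$. They also show that in the plane the maximum number of rankings has the same order under $\ell_1$ and $\ell_2$. These results do not determine the dimension that one model needs to imitate another.

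Rank up to monotone transformations is studied by Ganti et al. (2015) and Lienkaemper (2022). Alman et al. (2020) characterize the functions that preserve low rank when applied entrywise. Dimension lower bounds are also a current topic in retrieval (Weller et al., 2025). Jayaram (2026) bounds the dimension needed to approximate multi-vector scores, and Agarwal et al. (2026) obtain an exponential bound for preserving order from the sign rank of a binary relevance matrix. Thresholding the distances and bounding sign rank cannot give our classification: Section 7 exhibits a norm of infinite rank whose thresholded matrices all have sign rank at most 7.

Our Lemma 5 is a relative of the theorem that finite-dimensional translation-invariant spaces consist of exponential polynomials (Anselone and Korevaar, 1964). Our spaces need not be translation invariant. To our knowledge, neither the classification nor the exact formulas were previously known.

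## 3 Setup

**Notation:** Throughout, $d\ge2$ and $N=\|\cdot\|$ is a norm on $\mathbb R^d$ with closed unit ball $K$. The norm is *polyhedral* if $K$ is a polytope, and then $m(N)$ denotes its number of facets. It is *polynomial* if $N^k$ is a polynomial for some integer $k\ge1$, necessarily even (see Ahmadi et al., 2019). A polynomial norm is smooth away from the origin, so no norm is of both kinds.

For a nonzero polynomial $P$, let $\operatorname{der}(P)$ be the dimension of the span of $P$ and its partial derivatives of all orders. This space contains the constants. By Taylor's formula and limits of difference quotients, it equals the span of the translates of $P$.

**Model:** We use the model of Katz-Samuels and Scott with $f(x,y)=\|x-y\|$. Replacing $f$ by $-f$ changes no rank. The features of $n_1$ items and $n_2$ users are independent and uniform on $K$. We give $K$ the metric $2\|\cdot\|$, so that $f$ is 1-Lipschitz in their sense. The ratings are $H_{i,u}=g_u(f(x_i,y_u))$ with $g_u$ strictly increasing, and each is observed independently with probability $p$.

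A collection of rankings $\sigma$ assigns a permutation $\sigma(\cdot,u)$ to each user. The loss $\operatorname{dis}_\epsilon(\sigma,H)$ counts the triples $(i,j,u)$ with $f(x_i,y_u)>f(x_j,y_u)+\epsilon$ and $\sigma(i,u)<\sigma(j,u)$.

**Task:** We want the least dimension in which inner products reproduce these preferences.

**Definition 1.** An *$\epsilon$-representation* of sets $X,Y\subset\mathbb R^d$ in dimension $D$ is a pair of arbitrary maps $\phi:X\to\mathbb R^D$ and $\psi:Y\to\mathbb R^D$ such that
$$\|x-y\|>\|x'-y\|+\epsilon\ \Longrightarrow\ \phi(x)^t\psi(y)>\phi(x')^t\psi(y).$$
Let $\operatorname{rk}_\epsilon(N)$ be the least such $D$ for $X=Y=K$, and let $\operatorname{rk}(N)=\sup_{\epsilon>0}\operatorname{rk}_\epsilon(N)$.

Equivalently, $\operatorname{rk}(N)$ is the least $D$ such that all finite $X,Y$ have a $0$-representation in dimension $D$. Indeed, finite sets can be scaled into $K$, and their positive gaps $\|x-y\|-\|x'-y\|$ are bounded away from zero. Conversely, one can round $K$ to a finite $\epsilon/4$-net. The factorization may therefore depend on the whole data set.

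## 4 Constructions

**Proposition 1.** *If $N$ is polyhedral, then $\operatorname{rk}(N)\le m(N)$. If $N^k$ is a polynomial, then $\operatorname{rk}(N)\le\operatorname{der}(N^k)-1$.*

For the first claim, write $N(z)=\max_{j\le m}a_j^tz$. The score $\sum_j\exp(\lambda a_j^tx)\exp(-\lambda a_j^ty)$ lies between $\exp(\lambda\|x-y\|)$ and $m\exp(\lambda\|x-y\|)$. It is therefore an $\epsilon$-representation when $\lambda=(\log m)/\epsilon$.

For the second claim, expand $x\mapsto\|x-y\|^k$ in a basis of the derivative space that includes the constant function. The constant term does not affect the ranking and can be dropped.

## 5 Analysis of the Rank

Our main result says that these constructions are optimal and that no other norm has finite rank.

**Theorem 1.** *For every norm $N$ on $\mathbb R^d$, $d\ge2$,*
$$\operatorname{rk}(N)=\begin{cases}m(N)&\text{if $N$ is polyhedral},\\ \min\{\operatorname{der}(N^k)-1:\ k\ge1,\ N^k\text{ is a polynomial}\}&\text{if $N$ is polynomial},\\ \infty&\text{otherwise.}\end{cases}$$

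**Corollary 1.** *If $K$ is an ellipsoid, then $\operatorname{rk}(N)=d+1$. Otherwise $\operatorname{rk}(N)\ge2d$.*

Thus the added dimension is necessary when passing from Euclidean distances to inner products, and its sufficiency characterizes Euclidean norms.

The analysis sorts users by how quickly their scores grow with distance. Take an $\epsilon$-representation of $(K,K)$ in dimension $D\ge1$. Precompose $\phi$ with a Borel rounding map to a finite $\epsilon$-net, and dilate the domain by 10. This gives scores $F_y(x)=\phi(x)^t\psi(y)$ on $10K$, where $\phi$ is Borel and takes finitely many values. With $\theta=31\epsilon$,
$$\|x-y\|\ge\|x'-y\|+\theta\ \Longrightarrow\ F_y(x)>F_y(x').\tag{1}$$
For $y\in5K$ and $0\le t\le5$, let $\gamma_y(t)=\max\{F_y(x):\|x-y\|\le t\}$. This function is nondecreasing, and (1) gives
$$\gamma_y(\|x-y\|-\theta)<F_y(x)\le\gamma_y(\|x-y\|)\qquad\text{when }\theta\le\|x-y\|\le5.\tag{2}$$
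Fix a margin $b$ with $\theta\le b\le1/2$. Put $I_y=\gamma_y(3)-\gamma_y(1)$, which is positive by (2).

**Definition 2.** A user $y\in5K$ is

- *outer-steep* if $\gamma_y(3+b)-\gamma_y(3)>DI_y$;
- *inner-steep* if $\gamma_y(1)-\gamma_y(1-b)>DI_y$;
- *tame* if neither holds.

A finite set is a *test set* for one of these types if each of its translates contained in $5K$ has at most $D$ users of that type.

### 5.1 Polyhedral Setting

We sketch the argument. Every norm has arbitrarily large test sets for inner-steep users. For tame users, averaging the item vectors along a line makes the unknown transformation nearly linear. The scores then inherit the kink of the norm where two facets meet. Kinks at different places are linearly independent, so there are also arbitrarily large test sets for tame users. Nearly all users must therefore be outer-steep, as they are in Section 4. One outer-steep user for each facet yields a diagonally dominant matrix of order $m(N)$.

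### 5.2 Nonpolyhedral Setting

Here both steep types have arbitrarily large test sets, so many users are tame. Their normalized scores have nonconstant limits as $\epsilon\to0$, and these limits span at most $D+1$ dimensions. The limit for user $y$ is symmetric under reflection through $y$. We show that so many symmetries in one finite-dimensional space force analyticity, with no smoothness assumption on the norm or the scores. The first nonconstant Taylor term at $y$ is then both a polynomial and a multiple of some $N^k$. Rescaling isolates this term and gives the exact bound.

## 6 A Necessary and Sufficient Condition for Low-Rank Solutions

Say that $\sigma$ has *rank at most $D$* if some matrix $S$ of rank at most $D$ satisfies $\sigma(i,u)>\sigma(j,u)\iff S_{i,u}>S_{j,u}$. If a score matrix has ties, breaking them by a fixed order of the items adds at most one to its rank.

**Theorem 2.** *Fix $N$ and $D\ge1$, and let $n_1=n_2=n\to\infty$.*

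1. *If $D\ge\operatorname{rk}(N)$, then almost surely some $\sigma$ of rank at most $D$ has $\operatorname{dis}_\epsilon(\sigma,H)=0$ for all $\epsilon>0$.*
2. *If $D<\operatorname{rk}(N)$, there are $\epsilon,c>0$ such that, with probability tending to one, every $\sigma$ of rank at most $D$ has $\operatorname{dis}_\epsilon(\sigma,H)\ge cn^3$.*
3. *Let $p\ge n^{-1/2+\alpha}$ for a fixed $\alpha\in(0,1/2)$. For every $\epsilon>0$, Multi-Rank with one neighbor and overlap threshold $p^2n/2$ has $\operatorname{dis}_\epsilon=0$ with probability tending to one.*

The second statement holds even if every rating is observed. Unless the norm is polyhedral or polynomial, the consistency theorem of Katz-Samuels and Scott therefore cannot be strengthened to produce rankings of bounded rank.

## 7 Examples

**Corollary 2.** *The ranks of the $\ell_q$ norms on $\mathbb R^d$, $d\ge2$, are as follows.*

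| $q$ | $1$ | even integer | $\infty$ | any other value |
|---|---|---|---|---|
| $\operatorname{rk}(\ell_q^d)$ | $2^d$ | $(q-1)d+1$ | $2d$ | $\infty$ |

The limiting argument of Section 5.2 gives no rate in $\epsilon$. For $\ell_q$ norms, the argument of Section 5.1 does.

**Theorem 3.** *Let $0<\epsilon<1$. If $q\in(1,\infty)$ is not an even integer, then $\operatorname{rk}_\epsilon(\ell_q^d)\ge c_q\,\epsilon^{-1/(3q+4)}$. Moreover, $\operatorname{rk}_\epsilon(\ell_1^d)\ge\min\{2^d,c\,\epsilon^{-1/9}\}$. The positive constants do not depend on $d$ or $\epsilon$.*

Using one coordinate for each point of an $\epsilon/2$-net gives $\operatorname{rk}_\epsilon(N)\le(1+4/\epsilon)^d$. The growth in the first statement is thus polynomial in $1/\epsilon$ for fixed $d$. We do not claim that the exponents are optimal.

Finally, let $K=\{z\in\mathbb R^2:z_1^2+z_2^4\le1\}$. Then $N^2=(z_1^2+\sqrt Q)/2$, where $Q=z_1^4+4z_2^4$ is not a square. Every positive power of $N^2$ has the form $A+B\sqrt Q$ with polynomials $A$ and $B\ne0$. So $N$ is neither polynomial nor polyhedral, and $\operatorname{rk}(N)=\infty$. Yet for $t>0$, the condition $\|x-y\|\le t$ reads
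$$t^2(x_1-y_1)^2+(x_2-y_2)^4-t^4\le0,$$
which is linear in seven monomials of $x$. Binary ratings from this model have sign rank at most 7, even with user-specific thresholds.

## A Outline

Appendix B proves Theorem 1 and Corollary 1 from five lemmas, which are stated and proved in Appendix C. Appendix D proves Theorem 2, and Appendix E proves Corollary 2 and Theorem 3.

We use two elementary facts repeatedly. A strictly diagonally dominant matrix is nonsingular. Also, an upper bound on the dimension spanned by a family of functions survives pointwise limits, because it amounts to the vanishing of minors.

## B Proofs for Section 5

**Proof of Theorem 1, polyhedral case.** Write $N(z)=\max_{j\le m}a_j^tz$, with one linear form per facet. Choose $w$ in the relative interior of a $(d-2)$-dimensional face of $K$. It lies on exactly two facets, say $a_1^tw=a_2^tw=1$, and $a_j^tw<1$ for $j>2$. The vectors $a_1,a_2$ are independent, so some $v$ has $a_1^tv=1$ and $a_2^tv=-1$. For sufficiently small $\lambda>0$,
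$$\|tw+rv\|=t+|r|\qquad(t\ge1/2,\ |r|\le\lambda).$$

Suppose $D=\operatorname{rk}(N)\le m-1$. By Lemmas 1 and 2, for a small fixed $b$ there are test sets of sizes $m$ and $2m^2$ for outer-steep and inner-steep users, respectively. For sufficiently small $\epsilon$, Lemma 3 with $q=1$ gives a test set of size $2m^2$ for tame users. Lemma 4 yields
$$\frac1D\le\frac1m+\frac1{m^2}<\frac1{m-1},$$
a contradiction. Proposition 1 gives the matching upper bound. ∎

**Proof of Theorem 1, nonpolyhedral case.** Suppose $D=\operatorname{rk}(N)<\infty$. By Proposition 1, it suffices to find $k\ge1$ such that $N^k$ is a polynomial and $\operatorname{der}(N^k)\le D+1$.

*Step 1: passing to a limit.* Lemmas 1 and 2 provide $b$ and test sets $Y_1,Y_2$ of size $3D$ for the two steep types. These choices work for every representation with $\theta\le b$. Take a sequence of such representations $F^{(n)}$ with $\theta_n\to0$, and fix a nonprincipal ultrafilter $\mathcal U$ on the indices.

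Let $T$ be the set of users that are tame for $\mathcal U$-almost all $n$. By Lemma 4, for every $z\in K$ the finite set $z+Y_1+Y_2$ meets $T$. Finitely many translates of $T$ therefore cover $K$, so $T$ is nonmeager by Baire's theorem. Choose an open ball $U$, with center $y_0$ and radius $b/4$, such that $T\cap U$ is nonmeager. Set
$$A=\{z:1-b/2<\|z\|<3+b/2\},\qquad O=U+A.$$
The set $A$ is symmetric, and it is connected because $d\ge2$.

For $y\in T\cap U$ and $x\in O$, define
$$G_y(x)=\lim_{\mathcal U}\frac{F^{(n)}_y(x)-\gamma_y^{(n)}(1)}{I_y^{(n)}}.$$
Since $1-b<\|x-y\|<3+b$, tameness and (2) show that the limit lies in $[-D,D+1]$. These functions have three properties:

- (a) If $\|x-y\|<\|x'-y\|$, then $G_y(x)\le G_y(x')$.
- (b) $G_y(x)\le0$ when $\|x-y\|<1$, and $G_y(x)\ge1$ when $\|x-y\|>3$.
- (c) Together with the constants, the $G_y$ span a space $V$ of dimension at most $D+1$.

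Here (a) follows from (1), and (b) from (2). Property (c) holds for each $n$ and hence in the limit.

By (a), the values of $G_y$ on different spheres about $y$ span intervals with disjoint interiors. All but countably many of these intervals are single points. So there is a nondecreasing function $\Gamma_y$ with $G_y(x)=\Gamma_y(\|x-y\|)$ outside countably many spheres. In particular, $G_y$ is Lebesgue measurable, and $G_y(y+z)=G_y(y-z)$ for almost every $z\in A$.

*Step 2: the norm is polynomial.* Apply Lemma 5 to $V$, taken modulo null functions. Let $U'$ be the resulting dense open set. Then $T'=T\cap U'$ is nonmeager. For each $y\in T'$, the function $G_y$ agrees almost everywhere on $y+A$ with an entire function $E_y$.

At every continuity point $t\in(1-b/2,3+b/2)$ of $\Gamma_y$, continuity of $E_y$ gives $E_y(y+t\omega)=\Gamma_y(t)$ for all unit vectors $\omega$. Write $E_y(y+z)=\sum_{j\ge0}P_j(z)$, where $P_j$ is a homogeneous polynomial of degree $j$. As $\omega$ varies, the entire functions $t\mapsto\sum_jP_j(\omega)t^j$ agree on a dense subset of an interval. Their coefficients are thus independent of $\omega$, which means that
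$$P_j=c_jN^j\qquad\text{for constants }c_j.$$
By (b), $E_y$ is not constant. Let $k=k(y)$ be the least positive index with $c_k\ne0$. Then $N^k$ is a polynomial.

*Step 3: the dimension.* Every set $y+A$ with $y\in U$ contains the open set $\{x:1<\|x-y_0\|<3\}$. By (c) and analytic continuation, the constants and the $E_y$ span at most $D+1$ dimensions on $\mathbb R^d$.

Put $\widehat E_y=(E_y-c_0)/c_k$. For some integer $C=C(y)$,
$$\big|\widehat E_y(x)-\|x-y\|^k\big|\le C\|x-y\|^{k+1}\qquad\text{when }\|x-y\|\le1.$$
There are countably many pairs $(k,C)$, so one pair is shared by a set $T''\subset T'$ that is dense in a ball about some point $y_*$. For each $v\in\mathbb R^d$, choose $y_t\in T''$ with $(y_t-y_*)/t\to v$ as $t\downarrow0$. Then
$$t^{-k}\widehat E_{y_t}(y_*+tx)\longrightarrow\|x-v\|^k\qquad\text{for every }x.$$
For fixed $t$, the functions of $x$ on the left span at most $D+1$ dimensions as $v$ varies. The same is therefore true of the translates of $N^k$. Hence $\operatorname{der}(N^k)\le D+1$. ∎

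**Proof of Corollary 1.** A symmetric polytope has at least $2d$ facets. The function $N^2$ is a polynomial exactly when $K$ is an ellipsoid, and then $\operatorname{der}(N^2)=d+2$.

Suppose $P=N^k$ is a polynomial with $k\ge4$. Its derivative space has a nonzero component in each degree $0,\dots,k$. For $v\ne0$, both $\partial_vP$ and the linear form $\partial_v^{k-1}P$ are nonzero at $v$. The components of degrees $k-1$ and $1$ therefore have dimension $d$, and $\operatorname{der}(P)\ge2d+k-1\ge2d+3$. Now apply Theorem 1. ∎

## C Technical Lemmas

### C.1 Test Sets

Lemma 1 turns configurations of vectors into test sets for steep users.

**Lemma 1.**

*(a) If unit vectors $\omega_1,\dots,\omega_M$ satisfy $\|\omega_i+\omega_l\|\le2-2b$ for $i\ne l$, then $\{-(2+2b)\omega_i:1\le i\le M\}\subset3K$ is a test set for outer-steep users.*

*(b) If $\|w\|=1$ and $v_0,\dots,v_M\in K$ satisfy $\|w+v_l-v_i\|\ge1+2b$ for $i\ne l$, then $\{v_1,\dots,v_M\}$ is a test set for inner-steep users.*

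*Proof.* Let $y_1,\dots,y_M\in5K$ be the translate of the set by $z$. In case (a), take items $x_0=z$ and $x_l=z+\omega_l$. In case (b), take $x_l=z+(1-b)w+v_l$ for $0\le l\le M$.

In both cases the triangle inequality gives $1+b\le\|x_l-y_i\|\le3$ for $l\ne i$, including $l=0$. By (2), the corresponding scores lie in $[\gamma_{y_i}(1),\gamma_{y_i}(3)]$. In case (a), $\|x_i-y_i\|=3+2b$, so $F_{y_i}(x_i)\ge\gamma_{y_i}(3+b)$. In case (b), $\|x_i-y_i\|=1-b$, so $F_{y_i}(x_i)\le\gamma_{y_i}(1-b)$.

The matrix with entries $(\phi(x_l)-\phi(x_0))^t\psi(y_i)$, $1\le i,l\le M$, has rank at most $D$. The off-diagonal entries of row $i$ have absolute value at most $I_{y_i}$. If $y_i$ has the relevant type, the diagonal entry has absolute value greater than $DI_{y_i}$. Any $D+1$ such users would give a strictly diagonally dominant submatrix of order $D+1$. ∎

Lemma 2 shows that these configurations exist.

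**Lemma 2.** *Fix $N$ and $M$. The hypothesis of Lemma 1(b) can be met for all sufficiently small $b$. So can that of Lemma 1(a), provided that $N$ is not polyhedral or $M\le m(N)$.*

*Proof.* For (b), let $w\in K$ have maximal Euclidean length. Let $v$ be orthogonal to $w$, with $\|v\|=1$. Then $\|w\|=1$ and $\|w+tv\|>1$ for $t\ne0$. Take $v_i=iv/M$.

For (a), recall that $N$ is differentiable on a dense set. At a point $z$ of differentiability, the gradient is the unique linear form that is bounded above by $N$ and equals $N(z)$ at $z$. If the gradient takes only $M'<\infty$ values, then $N$ is the maximum of these forms, so it is polyhedral with at most $M'$ facets.

We can therefore choose $M$ unit vectors $\omega_i$ at which the gradients exist and are distinct. If $\|\omega_i+\omega_l\|=2$, a supporting form at $\omega_i+\omega_l$ would be the gradient at both points. Hence $\|\omega_i+\omega_l\|<2$ for $i\ne l$. ∎

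Lemma 3 treats tame users by recovering approximate distances from their scores.

**Lemma 3.** *Let $q\ge1$ not be an even integer. Suppose that $\lambda>0$, $\|\lambda v\|\le1$, and*
$$\|tw+rv\|^q=t^q+|r|^q\qquad(t\ge1/2,\ |r|\le\lambda).$$
*There is $c=c(q,\lambda)\in(0,1)$ such that, if $\theta\le cb/(D^3M^{2q})$, then $K$ contains a test set of size $M$ for tame users.*

*Proof.* Below, $C$ denotes constants depending only on $q$, and $c_1>0$ is sufficiently small in terms of $q$ and $\lambda$.

*The configuration.* Let $\Delta$ be the forward difference operator on $\mathbb Z$, let $\nu=\lceil q\rceil+2$, and put $a(j)=\Delta^\nu|j|^q$. The mean value theorem gives $a(j)=O(j^{-2})$ as $|j|\to\infty$. Since $q$ is not an even integer, $|j|^q$ is not a polynomial on $\mathbb Z$. Thus $a_*:=|a(j_0)|>0$ for some $j_0$. Fix a positive integer $L$ with
$$\sum_{i\ne0}|a(j_0+iL)|\le a_*/2.\tag{3}$$

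Set $c=c_1^2$, and define $h>0$ by $h^q=c_1b/(D^2M^{2q})$. Then
$$\theta\le\frac{c_1h^q}{D},\qquad(Mh)^q\le c_1b,\qquad\frac{D(Mh)^{2q}}b=\frac{c_1h^q}D.\tag{4}$$
Our test set is $\{iLhv:1\le i\le M\}$, which lies in $K$ for small $c_1$. Suppose that a translate $y_i=z+iLhv$ in $5K$ contains $D+1$ tame users. From now on, $i$ and $l$ range over their indices.

For integers $|j|\le|j_0|+ML+\nu$ and for $\tau\in[1-b/2,3^q+b/2]$, let $x_j(\tau)=z+\tau^{1/q}w+jhv$. For small $c_1$ we have $|j-iL|h\le\lambda$, and so
$$\|x_j(\tau)-y_i\|^q=\tau+r_{ij},\qquad r_{ij}:=h^q|j-iL|^q\le C(Mh)^q.$$
Put $\bar\gamma_i(\tau)=\gamma_{y_i}(\tau^{1/q})$ and $\theta'=q4^{q-1}\theta$. By (4), we may assume $r_{ij},\theta'\le b/4$. All the distances above are then at most 4, and (2) gives
$$\bar\gamma_i(\tau+r_{ij}-\theta')\le F_{y_i}(x_j(\tau))\le\bar\gamma_i(\tau+r_{ij}).\tag{5}$$

*Averaging.* Let $\chi$ equal 1 on $[1-b/4,3^q+b/4]$, vanish outside $[1-b/2,3^q+b/2]$, and be linear in between. For $|r|\le b/4$, define
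$$J_i(r)=\int\bar\gamma_i(\tau+r)\chi(\tau)\,d\tau,\qquad\text{so that}\qquad J_i'(r)=\int\chi(\tau-r)\,d\bar\gamma_i(\tau).$$
We have $J_i'(0)\ge I_{y_i}$. Because $(1-b)^q\le1-b$ and $(3+b)^q\ge3^q+b$, tameness bounds the $d\bar\gamma_i$-measure of $(1-b,3^q+b)$ by $(2D+1)I_{y_i}\le3DI_{y_i}$. Since $\chi$ is $(4/b)$-Lipschitz, $|J_i'(r)-J_i'(0)|\le12D|r|I_{y_i}/b$. Consequently,
$$\left|\frac{J_i(r)-J_i(0)}{J_i'(0)}-r\right|\le\frac{6Dr^2}b.\tag{6}$$

Define
$$\bar\phi_j=\int\phi(x_j(\tau))\chi(\tau)\,d\tau,\qquad B_{ij}=\frac{\bar\phi_j^t\psi(y_i)-J_i(0)}{J_i'(0)}.$$
Integrating (5) against $\chi$ and applying (6) and (4) gives $|B_{ij}-r_{ij}|\le Cc_1h^q/D$.

*The rank.* Apply $\Delta^\nu$ to $B_{ij}$ in the variable $j$, and evaluate at $j=j_0+lL$. The constants $J_i(0)$ cancel, so the resulting matrix, indexed by $(i,l)$, has rank at most $D$. Its entries are within $Cc_1h^q/D$ of $h^qa(j_0+(l-i)L)$.

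For small $c_1$, the $D+1$ errors in a row sum to less than $h^qa_*/2$ in absolute value. By (3), the matrix is strictly diagonally dominant. It has order $D+1$, a contradiction. ∎

Lemma 4 combines the test sets.

**Lemma 4.** *Let $Y_1\subset3K$ and $Y_2\subset K$ be test sets for outer-steep and inner-steep users, respectively. If both have size $3D$, then $z+Y_1+Y_2$ contains a tame user for every $z\in K$. For arbitrary sizes, if $Y_3\subset K$ is a test set for tame users, then*
$$\frac1D\le\frac1{|Y_1|}+\frac1{|Y_2|}+\frac1{|Y_3|}.$$

*Proof.* Add independent uniform elements of $Y_1$, $Y_2$ and $Y_3$. The sum lies in $5K$. Conditionally on the other two summands, it has the type tested by $Y_i$ with probability at most $D/|Y_i|$. Every user has at least one type, which proves the inequality. For the first claim, replace the third summand by $z$. The sum is then steep with probability at most $2/3$. ∎

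### C.2 Reflections

Lemma 5 supplies the regularity used for nonpolyhedral norms.

**Lemma 5.** *Let $A=-A\subset\mathbb R^d$ be open and connected, and let $U$ be an open ball. Let $V$ be a finite-dimensional subspace of $L^1_{\rm loc}(U+A)$, and put*
$$V_y=\{G\in V:G(y+z)=G(y-z)\text{ for almost every }z\in A\}.$$
*There is a dense open $U'\subset U$ such that, for $y\in U'$, every $G\in V_y$ agrees almost everywhere on $y+A$ with an exponential polynomial, and hence with an entire function.*

*Proof.* The space $V_y$ is the common kernel of the functionals
$$G\mapsto\int G(x)\,[\chi(x-y)-\chi(y-x)]\,dx,\qquad\chi\in C_c^\infty(A).$$
Each depends smoothly on $y$. The dimension of their span is bounded and lower semicontinuous, so it is locally constant on a dense open set $U'$.

Near a point of $U'$, a fixed finite list of test functions gives a basis of this span. The orthogonal projection onto $V_y$, for any fixed inner product on $V$, is therefore smooth in $y\in U'$.

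Fix $y\in U'$ and $G\in V_y$, and translate so that $y=0$. Fix a coordinate vector $e_j$, and write $\partial=\partial_j$. Projecting $G$ gives a smooth curve $s\mapsto G_s\in V_{se_j}$ with $G_0=G$.

Let $a_n$ be the $n$th Taylor coefficient of this curve, restricted to $A$, and let $b_n(z)=a_n(-z)$. All the $a_n$ and $b_n$ lie in one finite-dimensional space $W$ of distributions on $A$. Differentiating the identity $G_s(se_j+z)=G_s(se_j-z)$ repeatedly at $s=0$ gives an identity of formal power series with distributional coefficients:
$$\exp(s\partial)\sum_na_ns^n=\exp(-s\partial)\sum_nb_ns^n.\tag{7}$$

We claim that $Q(\partial)a_0=0$ for some nonzero polynomial $Q$. Let $\mathcal M$ be the $\mathbb R[\xi]$-module generated by $W$, with $\xi$ acting as $\partial$. It is finitely generated over a principal ideal domain, so its quotient by torsion is free. If the claim fails, there is therefore a module homomorphism $\pi:\mathcal M\to\mathbb R[\xi]$ with $\pi(a_0)\ne0$.

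Since $W$ is finite-dimensional, all polynomials in $\pi(W)$ have degree less than some $R$. Thus $\alpha=\sum_n\pi(a_n)s^n$ and $\beta=\sum_n\pi(b_n)s^n$ are polynomials in $\xi$ of degree less than $R$, with coefficients in $\mathbb R[[s]]$, and $\alpha\ne0$. By (7),
$$\exp(2s\xi)\,\alpha=\beta.$$
Differentiating $R$ times in $\xi$ gives $(\partial_\xi+2s)^R\alpha=0$. But this operator multiplies the leading coefficient of $\alpha$ in $\xi$ by $(2s)^R$, and $\mathbb R[[s]]$ is an integral domain. This contradiction proves the claim.

We now have nonzero polynomials $Q_1,\dots,Q_d$ with $Q_j(\partial_j)G=0$ on $A$. On a box, the smooth solutions of this system are spanned by the products $\prod_ju_j(z_j)$ with $Q_j(\partial_j)u_j=0$. They form a finite-dimensional space of exponential polynomials. Mollifying on slightly smaller boxes shows that $G$ locally belongs to this space. The local representatives agree on overlaps and $A$ is connected, so they are all the same exponential polynomial. ∎

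## D Proofs for Section 6

**Proof of Theorem 2.** *Part 1.* Almost surely no user has a tie. Any $0$-representation of the sample in dimension $D$ then sorts every column correctly.

*Part 2.* Choose finite $X,Y\subset K$ with no $0$-representation in dimension $D$. Choose $\epsilon>0$ so that all their positive gaps exceed $2\epsilon$. Surround the points by neighborhoods in $K$ of radius at most $\epsilon/4$, disjoint within $X$ and within $Y$. For some $c_0>0$, with probability tending to one, each neighborhood of a point of $X$ contains at least $c_0n$ items, and each neighborhood of a point of $Y$ contains at least $c_0n$ users.

On this event, let $\sigma$ have rank at most $D$, with score matrix $S$. Select an item or user uniformly and independently from each neighborhood. The selected submatrix cannot represent $(X,Y)$. Hence, for some triple $(x,x',y)$ with positive gap, the selected indices satisfy $S_{i,u}\le S_{j,u}$. Their own gap exceeds $\epsilon$, so they contribute to $\operatorname{dis}_\epsilon$.

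One fixed triple does this with probability at least $1/(|X|^2|Y|)$. It follows that
$$\operatorname{dis}_\epsilon(\sigma,H)\ge\frac{c_0^3n^3}{|X|^2|Y|}.$$

*Part 3.* We use Theorem 1 and Corollary 1 of Katz-Samuels and Scott. In the present regime, they give $\Pr(\operatorname{dis}_{2\epsilon}>0)\to0$ if there are $\delta>0$, $\eta\in(0,\epsilon/2)$, and a positive nondecreasing function $r$ with $r(\epsilon/2)\ge\delta>2r(\eta)$, such that the following hold for independent random items $x,x'$:

- For all $y$ and $t>0$, $\Pr(|f(x,y)-f(x',y)|\le2t)<r(t)$.
- Any two users at metric distance at least $\epsilon/2$ order $x,x'$ oppositely with probability greater than $\delta$.

We may assume $\epsilon\le1$. A shell of width at most $4t$ and outer radius at most 2 has volume at most $d2^{d+1}t\operatorname{vol}(K)$. So the first condition holds with $r(t)=d2^{d+2}t$.

For the second, suppose $\|y-y'\|\ge\epsilon/4$, and let $\lambda=\epsilon/32$. The sets $y+\lambda(K-y)$ and $y'+\lambda(K-y')$ lie in $K$ and each have probability $\lambda^d$. They lie within $\epsilon/16$ of $y$ and $y'$, respectively. The two users disagree whenever one item falls in each set, which has probability $2\lambda^{2d}$. Take $\delta=\lambda^{2d}$ and $\eta$ sufficiently small. Since $\epsilon$ is arbitrary, Part 3 follows. ∎

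## E Proofs for Section 7

**Proof of Corollary 2.** The cases $q=1$ and $q=\infty$ are facet counts. For $1<q<\infty$, the norm is not polyhedral. If it is polynomial, then $t\mapsto\|e_1+te_2\|^q=1+|t|^q$ is smooth, so $q$ is an even integer.

For even $q$, the derivative space of $N^q$ has the basis consisting of $1$, $N^q$, and the $z_i^j$ with $1\le j<q$. Its dimension is $(q-1)d+2$.

Suppose that $P=N^k$ is any polynomial power. Since $1+t^q$ has simple complex roots, $q$ divides $k$. For $0<j<k$, the matrix $(\partial_i^jP(e_l)/j!)_{i,l}$ has diagonal entries $\binom kj$. Its off-diagonal entries all equal the coefficient of $t^j$ in $(1+t^q)^{k/q}$, which is nonnegative and smaller than $\binom kj$. The matrix is therefore nonsingular. Each degree $1,\dots,k-1$ contributes at least $d$ dimensions, so $\operatorname{der}(P)\ge(k-1)d+2\ge(q-1)d+2$. ∎

**Proof of Theorem 3.** Let $D=\operatorname{rk}_\epsilon\ge1$. In Lemmas 1(b) and 3 we use $w=e_1$, $v=e_2$, $\lambda=1$, and $v_i=ie_2/M$. Constants may change from line to line.

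For $1<q<\infty$, take $M=4D$. Let $\omega_i$ be a unit vector with first coordinate $i/M$. The uniform convexity bounds of Clarkson (1936) and Hanner (1956) give
$$\|\omega+\omega'\|_q\le2-c_q\|\omega-\omega'\|_q^{\max(2,q)}$$
for unit vectors. Also, $\|w+v_l-v_i\|_q\ge(1+M^{-q})^{1/q}$ for $i\ne l$. Both parts of Lemma 1 thus apply with $b=c_qM^{-q-1}$.

If $31\epsilon\le cb/(D^3M^{2q})$, Lemmas 3 and 4 would give $1/D\le3/(4D)$. Hence $\epsilon\ge c_qD^{-(3q+4)}$, which is the first claim.

For $q=1$, put $m=2^d$ and $b=1/(4m^2)$, and suppose $D\le m-1$. Lemma 1(a) applies to the $m$ vectors in $\{\pm1/d\}^d$, and Lemma 1(b) applies with $M=2m^2$. Lemma 3 applies with $M=2m^2$ whenever $m\le R:=c_0\epsilon^{-1/9}$, for an absolute constant $c_0>0$. Lemma 4 then gives the same contradiction as in Appendix B. So $\operatorname{rk}_\epsilon(\ell_1^d)=2^d$ if $2^d\le R$.

For general $d$ and $R\ge4$, restrict to the largest coordinate subspace whose dimension $d'\le d$ satisfies $2^{d'}\le R$. This gives $D\ge\min\{2^d,R/2\}$. If $R<4$, then $D\ge1>R/4$. ∎
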